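\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Short Proof for Spectral and Post-Spectral Estimators]{A Short Proof of the Asymptotic Properties of Spectral and Post-Spectral Estimators for Grouped Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chetverikov and Manresa showed that their post-spectral estimator for grouped panel data models is $\sqrt{NT}$-consistent and asymptotically normal when the groups are well separated, even if $T$ grows barely faster than $\log N$. We give a short, self-contained proof of this theorem, including the two results on which it rests: the rate $(T\wedge N)^{-1}$ of the spectral estimator and the exact recovery of the groups. Consistency without separation follows as well. The only tools are the Eckart--Young inequality and a bound on the norm of the noise matrix, each proved in a few lines. The estimators are unchanged, and several of the original assumptions are not needed.
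\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the panel regression with grouped time effects,
\begin{equation}\label{eq: model}
y_{it}=x_{it}'\beta+\alpha_{g_it}+v_{it},\qquad i=1,\dots,N,\ t=1,\dots,T.
\end{equation}
One observes the outcomes $y_{it}\in\mathbb R$ and the covariates $x_{it}\in\mathbb R^d$, and the target is $\beta$. The group labels $g_i\in\{1,\dots,G\}$, the effects $\alpha_{\gamma t}$, and the noise $v_{it}$ are hidden. The covariates have a group structure of their own,
\begin{equation}\label{eq: covariates}
x_{it}=\sum_{m=1}^M\rho_{im}\alpha^m_{g_it}+z_{it},\qquad \alpha^1_{\gamma t}=\alpha_{\gamma t},
\end{equation}
with hidden loadings $\rho_{im}\in\mathbb R^d$, effects $\alpha_{\gamma t}^m\in\mathbb R$, and noise $z_{it}\in\mathbb R^d$. The integers $G$ and $M$ are known.

Model \eqref{eq: model} is due to Bonhomme and Manresa \cite{BM15}, whose estimator requires a search over partitions of the units. Chetverikov and Manresa \cite{CM22} used \eqref{eq: covariates} to avoid this search. They compute a preliminary \emph{spectral estimator} from the eigenvalues of matrices of squared distances, classify the units using its residuals, and then run pooled OLS. Their main theorem \cite[Theorem 3.4]{CM22} says that the resulting \emph{post-spectral estimator} has the same normal limit as OLS with known groups. Nearly all of the work lies in their Theorems 3.1 and 3.2, which treat the first two steps. Their Theorem 3.3 adds consistency when the groups are not separated.

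We prove all four theorems by a shorter argument. It rests on the Eckart--Young inequality: what a spectral truncation discards is no larger than the distance to any matrix of the same rank. For the spectral estimator, this inequality and one orthogonal projection replace a term-by-term expansion and a matching of eigenvalues through Weyl's inequality. For the classifier, it shows directly that the estimated subspace nearly contains the group effects, so no eigenvector has to converge. This removes the approximation of second-moment matrices, the matrix Bernstein inequality, the construction of a spectral gap, and the Davis--Kahan theorem. The classification algorithm is analyzed once instead of twice, with the pigeonhole principle in place of an iterative covering construction. Consistency without separation then takes two inequalities.

The shorter argument also gives somewhat more. The spectral estimator needs only $GM+2$ eigenvalues instead of $2GM+2$. Squared distances between groups need only dominate $\log N+T/N$ instead of being of order $T$. The within-group variation and compactness conditions \cite[Assumptions 3.7 and 3.8]{CM22} can be dropped.

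Several ingredients are borrowed. From \cite{CM22} we keep the idea of splitting a zero-trace matrix into a low-rank part and a small part, the observation that the algorithm succeeds when all distances are at most $r$ or above $2r$, and the final passage from exact recovery to normality. Our bound on the projected residuals adapts an argument of McSherry \cite{M01} for random graphs, in the form given by Vu \cite[Section 3]{Vu18}; see \cite{AM05,KSV05} for related results on mixtures. Comparing a truncated matrix with a low-rank one through the rank and the norm of their difference is standard in the clustering literature; see, e.g., \cite{AS12}. Projecting true and estimated factors out of a least squares criterion follows the consistency proofs for interactive fixed effects in \cite{B09,MW15}.

We know of no proof of these theorems other than the one in \cite{CM22}. Mugnier \cite{Mu22} obtains an oracle limit for a different estimator under different conditions. Sharper results on spectral clustering are in \cite{LZZ21,ZZ22}, but they concern other algorithms, involve no covariates, and rely on finer perturbation theory.

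Section \ref{sec: estimation} recalls the estimators, and Section \ref{sec: theory} states the theorems, numbered as in \cite{CM22}. Section \ref{sec: extensions} comments on two related models. The proofs are in Section \ref{sec: proofs}, and the auxiliary lemmas are proved in Appendix \ref{sec: lemmas}.

\section{Estimation}\label{sec: estimation}

All three procedures below are those of \cite{CM22}. Stacking over $t$ gives vectors $y_i,v_i,\alpha_\gamma,\alpha_\gamma^m\in\mathbb R^T$ and $T\times d$ matrices $x_i,z_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Ties and degenerate cases are resolved by any fixed measurable rule.

\subsection{Spectral Estimator}
Fix an integer $K\geq GM+2$; the choice in \cite{CM22} is $K=2GM+2$. For a symmetric matrix $A$, let $s_K(A)$ be the sum of the $K$ eigenvalues of $A$ that are largest in absolute value. For $b\in\mathbb R^d$, define the $N\times N$ matrix $A^b$ and the function $\hat f$ by
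$$
A^b_{ij}=\frac{1}{NT}\|(y_i-x_ib)-(y_j-x_jb)\|^2,\qquad \hat f(b)=s_K(A^b).
$$
Let $b'\hat\Sigma b+\hat S'b+\hat L$, with $\hat\Sigma$ symmetric, be the unique quadratic polynomial that agrees with $\hat f$ at the points $0$, $\pm e_k$, and $e_k+e_l$ ($k>l$), where $e_1,\dots,e_d$ is the standard basis. The spectral estimator is
$$
\tilde\beta=-\hat\Sigma^{-1}\hat S/2.
$$
It does not change if $\hat f$ is multiplied by a positive number.

\subsection{Classifier}
Draw independent fair coins $h_1,\dots,h_N\in\{0,1\}$, independently of the data, and put $\mathcal I_h=\{i\colon h_i\neq h\}$ for $h=0,1$. Let $\tilde\beta^h$ be the spectral estimator computed from the units in $\mathcal I_h$. Let the columns of the $T\times G$ matrix $\hat F_h$ be $G$ leading orthonormal eigenvectors of $\sum_{i\in\mathcal I_h}(y_i-x_i\tilde\beta^h)(y_i-x_i\tilde\beta^h)'$, and set
$$
\hat P_h=\hat F_h\hat F_h',\qquad \hat A_i=\hat P_{h_i}(y_i-x_i\tilde\beta^{h_i}).
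$$

\medskip
\noindent{\bf Classification Algorithm.} Given $\lambda\geq0$, process the units in the order $i=1,\dots,N$. Add unit $i$ to the first existing cluster for which the mean of $\hat A_l$ over its current members is within distance $\lambda$ of $\hat A_i$. If there is none, open a new cluster $\{i\}$.

\medskip
Let $m(\lambda)$ be the final number of clusters and $\hat\lambda=\min\{\lambda\geq0\colon m(\lambda)\leq G\}$.\footnote{The minimum exists because $m(\lambda)=1$ for large $\lambda$ and $m$ is right-continuous: a run makes finitely many comparisons, and none changes when $\lambda$ increases slightly. In \cite{CM22} the minimum is over $\lambda>0$, which gives the same value whenever that minimum exists.} The estimated label $\hat g_i$ is the index of the cluster that contains $i$ when $\lambda=\hat\lambda$.

\subsection{Post-Spectral Estimator}
The post-spectral estimator $\hat\beta$ is the first component of a minimizer $(\hat\beta,\hat\alpha)$ of
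$$
Q(b,a)=\sum_{i=1}^N\|y_i-x_ib-a_{\hat g_i}\|^2
$$
over a parameter space $\mathcal B\times\mathcal A_{G,T}\subset\mathbb R^d\times\mathbb R^{G\times T}$, where $a_\gamma'$ is row $\gamma$ of $a$. The oracle estimator $(\hat\beta^0,\hat\alpha^0)$ is the unconstrained minimizer of the same sum with $g_i$ in place of $\hat g_i$.

\section{Asymptotic Theory}\label{sec: theory}

As in \cite{CM22}, the quantities $g_i$, $\alpha^m_{\gamma t}$, and $\rho_{im}$ are non-random, and the pairs $(v_i,z_i)$ are independent across $i$. Limits are taken as $N\to\infty$ and $T\to\infty$, with $d$, $G$, $M$, and $\beta$ fixed. The symbols $C_k$ and $c_k$ denote positive constants.

\subsection{Spectral Estimator}
Let $\|w\|_{\psi_2}=\inf\{c>0\colon\mathbb E\exp(w^2/c^2)\leq2\}$.

\begin{assumption}\label{as: tails}
For every $i$, every $k\leq d$, and every unit vector $u\in\mathbb R^T$, $\|u'v_i\|_{\psi_2}\leq C_1$ and $\|u'z_ie_k\|_{\psi_2}\leq C_2$.
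\end{assumption}

\begin{assumption}\label{as: lln}
There is a positive definite matrix $\Sigma$ such that both $(NT)^{-1}\sum_iz_i'v_i$ and $(NT)^{-1}\sum_iz_i'z_i-\Sigma/2$ are $O_P(1/\sqrt{NT})$.
\end{assumption}

\begin{theorem}[Rate of the Spectral Estimator]\label{thm: rate}
If Assumptions \ref{as: tails} and \ref{as: lln} hold, then $\tilde\beta-\beta=O_P(1/(T\wedge N))$.
\end{theorem}

\subsection{Classifier}
Four more conditions enter here.

\begin{assumption}\label{as: bounded}
$\|\rho_{im}\|\leq C_3$ and $|\alpha^m_{\gamma t}|\leq C_4$ for all $i$, $m$, $\gamma$, and $t$.
\end{assumption}

\begin{assumption}\label{as: separation}
$\|\alpha_{\gamma_1}-\alpha_{\gamma_2}\|^2\geq c_1T$ whenever $\gamma_1\neq\gamma_2$.
\end{assumption}

\begin{assumption}\label{as: sizes}
Every group has at least $c_2N$ members.
\end{assumption}

\begin{assumption}\label{as: growth}
$\log N=o(T)$.
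\end{assumption}

Assumptions \ref{as: tails}--\ref{as: growth} are those with the same numbers in \cite{CM22}, except that the last one there also requires $\log T=o(N)$. We measure the classification error by
$$
\eta=\max\big\{\|\alpha_{g_i}-\alpha_{g_j}\|\colon\hat g_i=\hat g_j\big\}.
$$

\begin{theorem}[Recovery of the Groups]\label{thm: classifier}
(i) If Assumptions \ref{as: tails}--\ref{as: bounded} and \ref{as: sizes} hold, then $\eta^2=O_P(\log N+T/N)$. (ii) If Assumptions \ref{as: tails}--\ref{as: growth} hold, then
$$
\Pr\big(\hat g_i=\hat g_j\Leftrightarrow g_i=g_j\text{ for all }i,j\big)\to1.
$$
\end{theorem}

Part (ii) is Theorem 3.2 of \cite{CM22}. Part (i) needs no separation, so it serves both theorems of the next subsection.

\subsection{Post-Spectral Estimator}
The parameter space must be large enough. The proofs in \cite{CM22} use this tacitly in two places, and we make both uses explicit.
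\begin{itemize}
\item[(P1)] With probability approaching one, $\mathcal B\times\mathcal A_{G,T}$ contains a point $(\beta,\check\alpha)$ such that, for each cluster $\gamma$, the vector $\check\alpha_\gamma$ is a convex combination of $\{\alpha_{g_i}\colon\hat g_i=\gamma\}$.
\item[(P2)] With probability approaching one, $\mathcal B\times\mathcal A_{G,T}$ contains $(\hat\beta^0,\hat\alpha^0)$ under every labeling of the groups.
\end{itemize}

\begin{theorem}[Consistency without Separation]\label{thm: consistency}
If Assumptions \ref{as: tails}--\ref{as: bounded}, \ref{as: sizes}, and \ref{as: growth} hold and the parameter space satisfies (P1), then $\hat\beta\to_P\beta$.
\end{theorem}

Let $\bar x^{\gamma,t}$ be the mean of $x_{it}$ over the members of group $\gamma$, and put $\check x_{it}=x_{it}-\bar x^{g_i,t}$. The last condition is Assumption 3.9 of \cite{CM22}.

\begin{assumption}\label{as: clt}
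$(NT)^{-1}\sum_{i,t}\check x_{it}\check x_{it}'\to_P\check\Sigma$, where $\check\Sigma$ is positive definite, and $(NT)^{-1/2}\sum_{i,t}\check x_{it}v_{it}\to_DN(0,\Omega)$.
\end{assumption}

\begin{theorem}[Main Theorem]\label{thm: main}
If Assumptions \ref{as: tails}--\ref{as: clt} hold and the parameter space satisfies (P2), then
$$
\sqrt{NT}(\hat\beta-\beta)\to_DN(0,\check\Sigma^{-1}\Omega\check\Sigma^{-1}).
$$
\end{theorem}

\begin{remark}[On the Parameter Space]
In \cite{CM22}, (P1) is used in Step 5 of the proof of Theorem 3.3, where the minimizer is compared with cluster averages of the true effects. Condition (P2) is used in the proof of Theorem 3.4, where the minimizer is identified with the unconstrained OLS formula. Some such conditions are unavoidable: consistency fails if $\beta$ lies outside the closure of $\mathcal B$, and the limit is degenerate if $\mathcal B=\{\beta\}$. Both are automatic for unconstrained OLS. Lemma \ref{lem: slack} verifies them for the usual compact spaces with the true values in the interior.
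\end{remark}

\begin{remark}[Weaker Separation]
The proofs of Theorems \ref{thm: classifier}(ii) and \ref{thm: main} use Assumptions \ref{as: separation} and \ref{as: growth} only through their consequence
\begin{equation}\label{eq: weak separation}
\frac{\min_{\gamma_1\neq\gamma_2}\|\alpha_{\gamma_1}-\alpha_{\gamma_2}\|^2}{\log N+T/N}\to\infty,
\end{equation}
which can therefore replace them.
\end{remark}

\section{Extensions}\label{sec: extensions}

The proof of Theorem \ref{thm: rate} uses the group structure only through the fact that the systematic parts of the residuals $y_i-x_ib$ lie in a common subspace of dimension at most $K-2$. With $J$ interactive fixed effects in the equations for $y_{it}$ and $x_{it}$, the $J$ factor paths span such a subspace whenever $K\geq J+2$. The same proof thus gives \cite[Theorem 4.3]{CM22}.

The dynamic model is treated in \cite[Section 4.1]{CM22} by rewriting it in the form \eqref{eq: model}--\eqref{eq: covariates}, with noise that need not have mean zero. Section \ref{sec: proofs} never uses zero means, so this reduction remains available. We do not revisit the high-dimensional extension.

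\section{Proofs of Theorems \ref{thm: rate}--\ref{thm: main}}\label{sec: proofs}

A matrix $H$ of rank at most $k$ satisfies $\|H\|_F^2\leq k\|H\|^2$ and, if it is symmetric, $|\tr H|\leq k\|H\|$. We use these bounds without comment.

Let $W(b)$, $V$, and $Z_k$ be the $N\times T$ matrices with entries $y_{it}-x_{it}'b$, $v_{it}$, and $z_{itk}$, and put
$$
U(b)=V+\sum_{k=1}^d(\beta_k-b_k)Z_k,\qquad\mathcal F=\mathrm{span}\{\alpha^m_\gamma\colon\gamma\leq G,\ m\leq M\}.
$$
By \eqref{eq: model} and \eqref{eq: covariates}, \emph{the rows of $W(b)-U(b)$ lie in $\mathcal F$}, and $\dim\mathcal F\leq GM$. Define the random quadratic polynomial
$$
f(b)=(b-\beta)'\Sigma(b-\beta)+\frac{2}{NT}\|V\|_F^2.
$$
Uniformly over $b\in\mathbb R^d$,
\begin{align}
\|U(b)\|^2&=(1+\|b-\beta\|^2)\,O_P(N+T),\label{eq: norm}\\
\frac{2}{NT}\|U(b)\|_F^2&=f(b)+(1+\|b-\beta\|^2)\,O_P(1/\sqrt{NT}).\label{eq: frobenius}
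\end{align}
The first line follows from Lemma \ref{lem: noise} applied to $V,Z_1,\dots,Z_d$. The second follows by expanding the square and using Assumption \ref{as: lln}.

For a set of units $\mathcal I$, the subscript $\mathcal I$ selects the corresponding rows of an $N\times T$ matrix, and $A^b_{\mathcal I}$ is the corresponding principal submatrix of $A^b$.

\begin{proof}[Proof of Theorem \ref{thm: rate}]
We first show that for every $b$ and every set $\mathcal I$ of at least $K$ units,
\begin{equation}\label{eq: key}
\Big|NT\,s_K(A^b_{\mathcal I})-2\|U_{\mathcal I}(b)\|_F^2\Big|\leq10K\|U(b)\|^2.
\end{equation}
Write $D=NTA^b_{\mathcal I}$, $W=W_{\mathcal I}(b)$, and $U=U_{\mathcal I}(b)$. Let $q$ be the vector of squared row norms of $W$, and let $\mathbf 1$ be the vector of ones. If $P$ is the orthogonal projection onto $\mathcal F$, then $W(I-P)=U(I-P)$, and so
$$
D=q\mathbf 1'+\mathbf 1q'-2WW'=\underbrace{q\mathbf 1'+\mathbf 1q'-2WPW'}_{D_0}-2U(I-P)U'.
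$$
The matrix $D_0$ has rank at most $GM+2\leq K$, and $\|D-D_0\|\leq2\|U\|^2$. Since the diagonal of $D$ vanishes,
$$
\tr D_0=2\|U\|_F^2-2\|UP\|_F^2,\qquad\text{where }\|UP\|_F^2\leq K\|U\|^2.
$$
Let $\Pi$ project onto the span of the $K$ eigenvectors that enter $s_K(D)$, so that $s_K(D)=\tr(D\Pi)$. These are leading eigenvectors of $D'D$. The symmetric matrix
$$
D\Pi-D_0=(D-D_0)-D(I-\Pi)
$$
has rank at most $2K$ and, by Lemma \ref{lem: ey}, norm at most $2\|D-D_0\|\leq4\|U\|^2$. Hence $|s_K(D)-\tr D_0|\leq8K\|U\|^2$. As $\|U\|\leq\|U(b)\|$, this proves \eqref{eq: key}.

Now take $\mathcal I=\{1,\dots,N\}$. By \eqref{eq: norm}--\eqref{eq: key}, $\hat f(b)=f(b)+O_P(1/(T\wedge N))$ at each of the finitely many interpolation points. Interpolation is linear and reproduces the quadratic $f$, so $\hat\Sigma-\Sigma$ and $\hat S+2\Sigma\beta$ are $O_P(1/(T\wedge N))$. Because $\Sigma$ is invertible, so is $\tilde\beta-\beta=-\hat\Sigma^{-1}(\hat S+2\hat\Sigma\beta)/2$.
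\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: classifier}]
Put $\delta_h=\beta-\tilde\beta^h$ and $\epsilon=\max_i\|\hat A_i-\alpha_{g_i}\|$. We bound $\delta_h$, then $\epsilon$, and then $\eta$.

\smallskip
{\bf Step 1.} We claim that $\delta_h=O_P((T\wedge N)^{-1/2})$. This needs an argument because Assumption \ref{as: lln} concerns only the full sample.

Let $w_1,\dots,w_N$ be functions of the data. Chebyshev's inequality, conditional on the data, gives
$$
2\sum_{i\in\mathcal I_h}w_i=\sum_{i=1}^Nw_i+O_P(1)\Big(\sum_{i=1}^Nw_i^2\Big)^{1/2}.
$$
With $w_i=1\{g_i=\gamma\}$, Assumption \ref{as: sizes} shows that, with probability approaching one,
\begin{equation}\label{eq: halves}
\text{$\mathcal I_0$ and $\mathcal I_1$ each contain at least $c_2N/4$ members of every group.}
\end{equation}
Next fix $b$ and let $w_i$ be the squared norm of row $i$ of $U(b)$. Then
$$
\sum_iw_i^2\leq\|U(b)\|^2\|U(b)\|_F^2\leq(T\wedge N)\|U(b)\|^4,
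$$
so \eqref{eq: norm}--\eqref{eq: key} yield $2s_K(A^b_{\mathcal I_h})=f(b)+O_P((T\wedge N)^{-1/2})$. The left-hand side is a positive multiple of the criterion that defines $\tilde\beta^h$. The claim follows by interpolation, as in the previous proof.

\smallskip
{\bf Step 2.} We claim that $\epsilon^2=O_P(\log N+T/N)$. The residuals are
$$
y_i-x_i\tilde\beta^h=\alpha_{g_i}+(x_i-z_i)\delta_h+(v_i+z_i\delta_h),
$$
so that, with $h=h_i$,
\begin{equation}\label{eq: three terms}
\hat A_i-\alpha_{g_i}=\hat P_h(x_i-z_i)\delta_h-(I-\hat P_h)\alpha_{g_i}+\hat P_h(v_i+z_i\delta_h).
\end{equation}
For the first term, Assumption \ref{as: bounded} gives $\|x_i-z_i\|\leq MC_3C_4\sqrt T$. Hence, by Step 1,
$$
\max_{i,h}\|(x_i-z_i)\delta_h\|=O_P\big(\sqrt{1+T/N}\big).
$$

For the second term, let $\Gamma$ be the $N\times T$ matrix with rows $\alpha_{g_i}'$, and put $R=W(\tilde\beta^h)-\Gamma$. By the last display and \eqref{eq: norm},
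$$
\|R\|\leq\sqrt N\max_i\|(x_i-z_i)\delta_h\|+\|U(\tilde\beta^h)\|=O_P\big(\sqrt{N+T}\big).
$$
Since $\Gamma_{\mathcal I_h}$ has rank at most $G$, Lemma \ref{lem: ey} gives
$$
\|\Gamma_{\mathcal I_h}(I-\hat P_h)\|\leq\|W_{\mathcal I_h}(\tilde\beta^h)(I-\hat P_h)\|+\|R\|\leq2\|R\|.
$$
On the event \eqref{eq: halves}, the matrix on the left contains each row $\alpha_\gamma'(I-\hat P_h)$ at least $c_2N/4$ times. Its norm is therefore at least $\sqrt{c_2N/4}$ times the norm of that row, and
$$
\max_{\gamma,h}\|(I-\hat P_h)\alpha_\gamma\|=O_P\big(\sqrt{1+T/N}\big).
$$

For the third term, note that $i\notin\mathcal I_{h_i}$. Given the coins, $\hat F_{h_i}$ is thus independent of $(v_i,z_i)$, and its columns are unit vectors. By Assumption \ref{as: tails} and Markov's inequality, each entry of $\hat F_{h_i}'v_i$ and $\hat F_{h_i}'z_i$ exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(C_1\vee C_2)^2)$. There are $NG(d+1)$ entries in all, so by the union bound the largest is $O_P(\sqrt{\log N})$. As $\delta_h=O_P(1)$, the third term in \eqref{eq: three terms} is $O_P(\sqrt{\log N})$ uniformly over $i$. The claim follows.

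\smallskip
{\bf Step 3.} We claim that $\eta\leq(4^{G^2}+2)\epsilon$ for every realization. The $G^2$ intervals
$$
(r-2\epsilon,\,2r+2\epsilon],\qquad r=4^k\epsilon,\quad k=1,\dots,G^2,
$$
are disjoint and do not contain zero. There are fewer than $G^2$ non-zero distances $\|\alpha_{\gamma_1}-\alpha_{\gamma_2}\|$, so some interval contains none of them. Fix the corresponding $r$. Then every distance $\|\hat A_i-\hat A_j\|$ is either at most $r$ or greater than $2r$. By the triangle inequality, $\|\hat A_i-\hat A_j\|\leq r$ is therefore an equivalence relation on the units. It has at most $G$ classes, because members of the same group are within $2\epsilon\leq r$ of each other.

If a cluster lies inside a class, its mean is within $r$ of every point of that class, by convexity. It is then farther than $r$ from every point outside the class. By induction over the units, a run with $\lambda\leq r$ keeps every cluster inside a class. In the run with $\lambda=r$, moreover, only the first unit of a class can open a cluster. Hence $m(r)\leq G$, and so $\hat\lambda\leq r$. Consequently, $\hat g_i=\hat g_j$ implies $\|\hat A_i-\hat A_j\|\leq r$ and thus $\|\alpha_{g_i}-\alpha_{g_j}\|\leq r+2\epsilon$, as claimed.

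\smallskip
Steps 2 and 3 prove (i). Under the assumptions of (ii), part (i) and \eqref{eq: weak separation} show that, with probability approaching one, no cluster meets two groups. There are $G$ non-empty groups and at most $G$ clusters, so the clusters are then exactly the groups.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: consistency}]
Theorem \ref{thm: classifier}(i) and Assumption \ref{as: growth} give $\eta=o_P(\sqrt T)$. Also, $\|V\|_F^2\leq(T\wedge N)\|V\|^2=O_P(NT)$. The point in (P1) satisfies $\|\check\alpha_{\hat g_i}-\alpha_{g_i}\|\leq\eta$ for all $i$. Thus, with probability approaching one,
$$
Q(\hat\beta,\hat\alpha)\leq Q(\beta,\check\alpha)\leq\big(\|V\|_F+\sqrt N\eta\big)^2=\|V\|_F^2+o_P(NT).
$$
Let $\Pi$ project onto the span of $\mathcal F$ and $\hat\alpha_1,\dots,\hat\alpha_G$. The residual $y_i-x_i\hat\beta-\hat\alpha_{\hat g_i}$ differs from row $i$ of $U(\hat\beta)$ by a vector in this span, so
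$$
Q(\hat\beta,\hat\alpha)\geq\|U(\hat\beta)(I-\Pi)\|_F^2\geq\|U(\hat\beta)\|_F^2-(GM+G)\|U(\hat\beta)\|^2.
$$
Together with \eqref{eq: norm} and \eqref{eq: frobenius}, the two displays give
$$
(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\leq(1+\|\hat\beta-\beta\|^2)\,o_P(1).
$$
Since $\Sigma$ is positive definite, $\hat\beta\to_P\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Minimizing the oracle criterion over $a$ subtracts group-by-period means. The matrix $\sum_{i,t}\check x_{it}\check x_{it}'$ is invertible with probability approaching one, and then the oracle estimator is unique and
\begin{equation}\label{eq: oracle}
\sqrt{NT}(\hat\beta^0-\beta)=\Big(\frac1{NT}\sum_{i,t}\check x_{it}\check x_{it}'\Big)^{-1}\frac1{\sqrt{NT}}\sum_{i,t}\check x_{it}v_{it}.
\end{equation}
By Assumption \ref{as: clt} and Slutsky's lemma, this has the stated limit. By Theorem \ref{thm: classifier}(ii) and (P2), with probability approaching one $Q$ is the oracle criterion up to a relabeling of the groups, and its unconstrained minimizer is feasible. On these events $\hat\beta=\hat\beta^0$.
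\end{proof}

\appendix

\section{Technical Lemmas}\label{sec: lemmas}

The first two lemmas are classical. The first is the spectral-norm form of the Eckart--Young inequality \cite{Mi60}, and the second is a net argument as in \cite[Chapter 4]{V18}.

\begin{lemma}\label{lem: ey}
Let $H$ be a matrix, and let $\Pi$ be the orthogonal projection onto the span of $k$ leading orthonormal eigenvectors of $H'H$. Then $\|H(I-\Pi)\|\leq\|H-H_0\|$ for every matrix $H_0$ of rank at most $k$.
\end{lemma}

\begin{proof}
We may assume that $\Pi\neq I$. Then $\|H(I-\Pi)\|^2$ equals the $(k+1)$-th largest eigenvalue $\sigma^2$ of $H'H$. The span of $k+1$ leading eigenvectors contains a unit vector $u$ with $H_0u=0$. For this vector, $\sigma\leq\|Hu\|=\|(H-H_0)u\|\leq\|H-H_0\|$.
\end{proof}

\begin{lemma}\label{lem: noise}
Let $H$ be an $N\times T$ matrix with independent rows $\xi_i'$ such that $\|u'\xi_i\|_{\psi_2}\leq C$ for all $i$ and all unit vectors $u$. Then $\|H\|^2\leq8C^2(N+T)$ with probability at least $1-e^{-N}$.
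\end{lemma}

\begin{proof}
Let $\mathcal N$ be a maximal set of unit vectors in $\mathbb R^T$ at mutual distances greater than $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\leq5^T$. By maximality, $\|H\|\leq\max_{u\in\mathcal N}\|Hu\|+\|H\|/2$, that is, $\|H\|\leq2\max_{u\in\mathcal N}\|Hu\|$. For each $u\in\mathcal N$, independence gives
$$
\mathbb E\exp(\|Hu\|^2/C^2)=\prod_{i=1}^N\mathbb E\exp((u'\xi_i)^2/C^2)\leq2^N.
$$
By Markov's inequality and the union bound, $\max_{u\in\mathcal N}\|Hu\|^2$ exceeds $2C^2(N+T)$ with probability at most $5^T2^Ne^{-2(N+T)}\leq e^{-N}$.
\end{proof}

The last lemma is not used in Section \ref{sec: proofs}. It checks (P1) and (P2) for bounded parameter spaces in the setting of \cite{CM22}, where the noise is centered and $\log T=o(N)$.

\begin{lemma}\label{lem: slack}
Let Assumptions \ref{as: tails}, \ref{as: bounded}, \ref{as: sizes}, and \ref{as: clt} hold, let $v_{it}$ and $z_{it}$ have mean zero, and let $\log T=o(N)$. If $\beta$ is an interior point of the fixed set $\mathcal B$ and $\mathcal A_{G,T}\supset[-C_5,C_5]^{G\times T}$ for some $C_5>C_4$, then (P1) and (P2) hold.
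\end{lemma}

\begin{proof}
Condition (P1) is immediate. For (P2), we have $\hat\beta^0\to_P\beta$ by \eqref{eq: oracle}, and
$$
\hat\alpha^0_{\gamma t}-\alpha_{\gamma t}=\bar v^{\gamma,t}+(\bar x^{\gamma,t})'(\beta-\hat\beta^0),\qquad\|\bar x^{\gamma,t}\|\leq MC_3C_4+\|\bar z^{\gamma,t}\|,
$$
where bars denote means over group $\gamma$. Hoeffding's inequality \cite[Theorem 2.6.2]{V18} says that the mean of $n$ independent centered variables with $\psi_2$-norms at most $C$ exceeds $s$ in absolute value with probability at most $2\exp(-cns^2/C^2)$, for an absolute constant $c>0$. Here $n\geq c_2N$, and there are $GT(d+1)$ such means. By the union bound and $\log T=o(N)$, they are uniformly $o_P(1)$. Hence $\max_{\gamma,t}|\hat\alpha^0_{\gamma t}|\leq C_4+o_P(1)$, which gives (P2).
\end{proof}

\end{document}
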